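# Label Noise in Hard-Margin Support Vector Machines: the Factor $2^d$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nearest neighbor rule fits every training label, yet its asymptotic error is at most twice the Bayes error in every dimension. In this paper, we ask whether the hard-margin support vector machine (SVM) with the Gaussian kernel has a similar distribution-free guarantee. First, we show that no dimension-free guarantee exists. Let $d\ge2$, let each label be $-1$ with probability $\eta\le 1/2$ independently of the input, and fix any sequence of kernel widths. For a generic (in the sense of Baire) input distribution on a box in $R^d$, the expected error exceeds $[(2^d\eta(1-\eta))^{-1}+2+10/d]^{-1}$ for infinitely many sample sizes. This is about $2^d\eta$ for small $\eta$, and nearly $1/2$ when $d$ and $2^d\eta$ are large. Second, we study the infinite-width limit of the Gaussian SVM without the bias term. For every distribution in which no atom carries both labels, we prove a finite-sample bound which makes the asymptotic error at most $2^d$ times the Bayes error. The factor $2^d$ in this finite-sample bound is optimal.

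## 1 Introduction

Given training vectors $x_i\in R^d$ with labels $y_i\in\{1,-1\}$, $i=1,\dots,l$, the hard-margin SVM of Boser et al. (1992) solves

$$(P_0)\qquad \min\ \frac12\langle w,w\rangle\quad\text{s.t.}\quad y_i(\langle w,\phi(x_i)\rangle+b)\ge1,\quad i=1,\dots,l,$$

and predicts with the sign of $f_l(x)=\langle w,\phi(x)\rangle+b$. We consider the Gaussian kernel $\langle\phi(x),\phi(z)\rangle=\exp(-\|x-z\|^2/2\sigma^2)$, for which $(P_0)$ is feasible whenever the $x_i$ are distinct.

Cortes and Vapnik (1995) relaxed the constraints by a linear penalty with parameter $C$. Lin (2001) proved that this penalty is exact: for large $C$ it returns the solution of $(P_0)$. He proposed closeness to $(P_0)$ as a criterion for judging penalty terms. This leaves the question of how good the target $(P_0)$ is, since it is feasible even when some labels are wrong.

Suppose the data are independent copies of a random pair $(x,y)$. Write $R(f)=\Pr(yf(x)\le0)$, and let $R^*$ be the Bayes error. Steinwart (2001) proved that $(P_0)$ is consistent for noise-free classes at positive distance, and Hanneke and Kontorovich (2026) gave sharp bounds in terms of the margin. Under label noise the margin is nearly exponentially small, so such bounds are vacuous (Belkin et al. 2018). Belkin et al. suggested that the missing theory should resemble the bound $2R^*$ of Cover and Hart (1967) for the nearest neighbor rule.

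Later work in fixed dimension has mostly treated interpolation with the squared loss; see Rakhlin and Zhai (2019), Mallinar et al. (2022), Haas et al. (2023), and Medvedev et al. (2024). A large squared error does not imply wrong signs, and $(P_0)$ has only inequality constraints, so these results do not determine its classification error. Precise results on maximum-margin classifiers are available when the number of features grows with $l$ (Montanari et al. 2023).

The first topic of this paper is a lower bound. We use the simplest *noise model*: $x$ has distribution $\mu$, and $y=-1$ with probability $\eta\in(0,1/2]$, independently of $x$. Then $R^*=\eta$. Define

$$\Theta_d(\eta)\equiv\Big(\frac1{2^d\eta(1-\eta)}+2+\frac{10}d\Big)^{-1}.$$

In Section 3, we show that for $d\ge2$ and a generic $\mu$, we have $E\,R(f_l)>\Theta_d(\eta)$ for infinitely many $l$. For example, if $d=20$ and one label in $10^5$ is wrong, the expected error of the SVM exceeds $0.38$ infinitely often. The nearest neighbor rule has expected error below $2\cdot10^{-5}$ on the same problem.

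The second topic is an upper bound. Keerthi and Lin (2003) showed that the Gaussian SVM becomes a linear SVM when $\sigma\to\infty$ with $C$ proportional to $\sigma^2$. In Section 4, we let $\sigma\to\infty$ in $(P_0)$ itself, with $b=0$. The limit is a polynomial classifier $p_l$ with no parameters. If no atom of $x$ carries both labels, we prove that for every $l$ and every polynomial $g$ of degree at most $r$,

$$E\,R(p_l)\le\Big(2R(g)^{1/d}+\frac{r+d+3}{(d!\,l)^{1/d}}\Big)^d. \tag{1.1}$$

No density, margin, or general position is assumed. We also show that the constant $2$ cannot be reduced. Section 2 prepares the tools for both parts, and Section 5 discusses what remains open.

## 2 Interpolation on Small Clusters

Let $\Pi_j$ be the space of polynomials on $R^d$ of degree at most $j$, with $\Pi_{-1}=\{0\}$. Its dimension is $N(j)\equiv\binom{j+d}d$. A finite set is in *general position* if, for every $j$, arbitrary values on any $N(j)$ or fewer of its points can be interpolated from $\Pi_j$. A sample from a density has this property almost surely.

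By a *functional* we mean a finite linear combination $L$ of maps $f\mapsto\partial^af(x)$. Thus $L(\langle w,\phi\rangle+b)=\langle w,L\phi\rangle+bL1$. Convergence of functionals means norm convergence of $(L\phi,L1)$. Let $J_j(z)$ be the span of the derivatives of order at most $j$ at $z$. The map $\phi$ is real analytic. Also $L\phi=0$ only if $L=0$, because the Fourier transform of the Gaussian has no zeros.

Let $L_1,\dots,L_s$ be independent functionals, with $u\equiv(L_k1)_k\ne0$. The *minimal interpolant* of values $v$ minimizes $\|w\|$ subject to $L_kf=v_k$. It is given by $w=\sum_kc_kL_k\phi$ and the nonsingular system

$$\begin{bmatrix}(\langle L_j\phi,L_k\phi\rangle)_{jk}&u\\u^T&0\end{bmatrix}\begin{bmatrix}c\\b\end{bmatrix}=\begin{bmatrix}v\\0\end{bmatrix}. \tag{2.1}$$

Suppose that the training points are distinct and both labels occur. The dual of $(P_0)$ is strictly convex, so its solution $\alpha$ is unique and depends continuously on the points. The decision function is also continuous in the points. It is the minimal interpolant of the labels on the *support vectors*, the points with $\alpha_i>0$. We use the following form of the leave-one-out argument (Vapnik 1998):

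$$\alpha_i>0\quad\Longrightarrow\quad y_if^{(i)}(x_i)<1, \tag{2.2}$$

where $f^{(i)}$ is trained without point $i$. Indeed, otherwise $f^{(i)}$ would solve the full problem with $\alpha_i=0$.

These facts also hold if $b$ is fixed at zero, with the last row and column of (2.1) deleted. If $b$ is free and only one label occurs, we let $f_l$ equal that label.

The following elimination lemma is essentially due to de Boor and Ron (1990).

**Lemma 2.1** *Let $V$ be a finite dimensional space of functionals, no nonzero member of which vanishes on $\Pi_m$. Then $V$ has a basis $L_1,\dots,L_s$, with integers $m_k\le m$, such that $L_k$ vanishes on $\Pi_{m_k-1}$ and the forms*

$$G_k(x)\equiv\sum_{|a|=m_k}L_k(\xi^a)\,x^a/a!$$

*are linearly independent. For every $z$, as $\delta\to0$, the functionals $f\mapsto\delta^{-m_k}L_k[f(z+\delta\,\cdot)]$ converge to the independent functionals $f\mapsto G_k(\partial)f(z)$ in $J_m(z)$.*

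**Proof.** Let $V_j$ consist of the members of $V$ that vanish on $\Pi_{j-1}$. Then $V=V_0\supset V_1\supset\dots\supset V_{m+1}=\{0\}$. Take a basis of a complement of $V_{j+1}$ in $V_j$ for each $j$, and give its members $m_k=j$. A relation among the $G_k$ of degree $j$ would give a nonzero member of this complement in $V_{j+1}$. The convergence follows from Taylor's formula for $\phi$. $\square$

## 3 Amplification of Label Noise

In this section $d\ge2$ and the labels follow the noise model. A labeled set is *$D$-rigid* if the only $p\in\Pi_D$ with $y_ip(x_i)\ge0$ for all $i$ is $p=0$. Rigidity is preserved when points are added. By compactness of the unit sphere of $\Pi_D$, it is also preserved under small movements of the points.

We first construct rigid samples with very few negative labels. The points lie on lines. A polynomial that has been forced to vanish on earlier lines acquires a factor that changes sign along the next line, so positive labels there act like alternating ones. The following technical lemma determines how many points each line needs. Put $\kappa\equiv2\eta(1-\eta)$ and

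$$G(\lambda,u)\equiv\kappa\lambda+(1-2\kappa)\,u\tanh\frac{\lambda}{2u}.$$

**Lemma 3.1** *There is a bounded continuous function $\lambda\ge0$ on $(0,1)$ such that $G(\lambda(u),u)\ge1-u$ and*

$$d(d-1)\int_0^1\lambda(u)u^{d-2}\,du<1/\Theta_d(\eta).$$

**Proof.** Let $t=u\log(1/|2u-1|)$ and $z=(1-2u)/\kappa$. Define $\lambda(u)=\min(1/\kappa,\,t)$ for $u\ge1/2$, and $\lambda(u)=\min(1/\kappa,\,z+2u+t)$ for $u<1/2$.

If $\lambda=1/\kappa$, then $G\ge1$. If $u>1/2$ and $\lambda=t$, then $G\ge u\tanh(t/2u)=1-u$. In the remaining case, $e^{-\lambda/u}\le\kappa ze^{-z/u}\le\kappa u$ and $t\ge2u^2$. Since $\tanh s\ge1-2e^{-2s}$,

$$G\ge1-u+\kappa t-2ue^{-\lambda/u}\ge1-u.$$

In the normalized integral, the term $z$ contributes at most $2^{1-d}/\kappa=1/(2^d\eta(1-\eta))$. The term $2u$ contributes at most $(d-1)2^{1-d}\le2/(d+1)$. For the term $t$, substitute $u=(1+v)/2$ to obtain

$$\int_0^1u^{d-1}\log\frac1{|2u-1|}\,du=2^{1-d}\sum_{j\text{ even}}\binom{d-1}j\frac1{(j+1)^2}\le\frac2{d(d+1)}+\frac{12}{d(d+1)(d+2)}.$$

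Here we used $\frac1{(j+1)^2}\le\frac1{(j+1)(j+2)}+\frac3{(j+1)(j+2)(j+3)}$. So this term contributes at most $2+8/(d+1)$, and the sum is less than $1/\Theta_d(\eta)$. $\square$

**Lemma 3.2** *There are $\theta>\Theta_d(\eta)$ and distributions $\nu_D$, each with a density and bounded support, such that a sample of at least $N(D)/\theta$ points from $\nu_D$ is $D$-rigid with probability tending to one as $D\to\infty$.*

**Proof.** First we construct the lines, using a Newton basis of the kind introduced by Gasca and Maeztu (1982). Write points as $(t,\xi_1,\dots,\xi_{d-1})$. For $1\le k<d$ and $0\le s\le D$, let

$$Y_{ks}(t)=2a_{ks}t-a_{ks}^2,$$

where the $a_{ks}\in(0,1)$ are distinct and all their pairwise midpoints are distinct. For a multi-index $i=(i_1,\dots,i_{d-1})$ with $|i|\le D$, define

$$\Gamma_i=\{0\le t\le1,\ \xi_k=Y_{ki_k}(t)\text{ for all }k\},\qquad \omega_i=\prod_k\prod_{s<i_k}(\xi_k-Y_{ks}(t)).$$

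On $\Gamma_i$, the polynomial $\omega_i$ has exactly $|i|$ simple zeros, at $t=(a_{ki_k}+a_{ks})/2$. Also $\omega_{i'}$ vanishes on $\Gamma_i$ unless $i'\le i$ coordinatewise. By induction on the degree in $\xi$, every $p\in\Pi_D$ can be written as

$$p=\sum_{|i|\le D}h_i(t)\,\omega_i,\qquad\deg h_i\le D-|i|.$$

Order the sample points on $\Gamma_i$ by $t$, and let $W_i$ be the number of sign changes of $y\,\omega_i(x)$ along them. We claim that the sample is $D$-rigid if

$$W_i\ge D-|i|+1\quad\text{for all }i. \tag{3.1}$$

Suppose that $p\ne0$ satisfies $yp(x)\ge0$ on the sample, and take a minimal $i$ with $h_i\ne0$. Then $p=h_i\omega_i$ on $\Gamma_i$, so $h_i$ alternates weakly in sign at $D-|i|+2$ points. Its divided difference at these points is zero, and all terms of that divided difference have the same weak sign. Hence $h_i$ vanishes at all these points. Thus $h_i=0$, a contradiction.

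Next we sample the lines. Fix $\epsilon>0$, and put $n=D+2$ and $u=(|i|+1)/n$. Then (3.1) reads $W_i\ge n(1-u)$. The zeros of $\omega_i$ cut $\Gamma_i$ into $nu$ intervals. Draw $n_i=\lceil n(\lambda(u)+\epsilon)\rceil$ independent points, each uniform in a uniformly chosen interval.

To estimate $EW_i$, first replace $n_i$ by a Poisson variable with mean $n_i$. Each interval then has a Poisson number of points with mean $\tau=n_i/(nu)$. Extend the sequence of intervals indefinitely to the right. The probability that a given interval is nonempty and the next nonempty one is at odd distance is

$$(1-e^{-\tau})/(1+e^{-\tau})=\tanh(\tau/2).$$

Two consecutive points give a sign change with probability $1-\kappa$ if their intervals are at odd distance, and with probability $\kappa$ otherwise. At most one consecutive pair crosses the end of $\Gamma_i$. Therefore, in the Poisson model,

$$EW_i\ge nG(n_i/n,u)-1\ge n(1-u)+\kappa\epsilon n-1.$$

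Adding a point increases $W_i$ by $0$, $1$, or $2$. Hence returning to exactly $n_i$ points changes the mean by at most $2\sqrt{n_i}$. Since $n_i=O(n)$, the bounded differences inequality gives $\Pr(W_i<n(1-u))\le e^{-cn}$ for large $n$, with $c>0$ independent of $i$. There are $O(n^{d-1})$ lines, so (3.1) holds with probability tending to one.

There are $\binom{j+d-2}{d-2}$ lines with $|i|=j$. A Riemann sum gives, for the total $n_*=\sum_in_i$,

$$n_*/N(D)\to d(d-1)\int_0^1(\lambda(u)+\epsilon)u^{d-2}\,du.$$

Mix the distributions on the lines with weights $n_i/n_*$. As $n_i\ge\epsilon n$, Chernoff's bound shows that a sample of size $\lceil(1+\epsilon)n_*\rceil$ has at least $n_i$ points on every $\Gamma_i$, with probability tending to one. By Lemma 3.1, a small $\epsilon$ gives the required $\theta$.

Finally, convolve the mixture with the uniform distribution on a small ball. Rigidity is an open condition, so a sufficiently small radius reduces its probability by at most $1/D$. This gives $\nu_D$. $\square$

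Next we show that small rigid clusters contain many support vectors, even when there are several clusters. The main difficulty is to exclude that the constraints of one cluster happen to be satisfied because of the others. For this purpose we add a much smaller cluster at a generic location. Let $e_1$ be the first coordinate vector.

**Lemma 3.3** *Fix $\sigma$, distinct points $z_1,\dots,z_m$, and integers $n\le D$. Let $A_1,\dots,A_m$ be finite $D$-rigid sets in general position. Let $A_0\subset[0,1]$ have at most $n$ points and contain both labels. For $z_0\notin\{z_1,\dots,z_m\}$, let $f_\delta$ solve $(P_0)$ on the union of*

$$z_0+e^{-1/\delta}A_0e_1\quad\text{and}\quad z_c+\delta A_c,\quad c=1,\dots,m.$$

*Then, for $c=1,\dots,m$:*

*(i) As $\delta\to0$, $|f_\delta(z_c+\delta\xi)|\to\infty$ in Lebesgue measure on bounded sets of $\xi$.*

*(ii) For almost every $z_0$, the cluster $z_c+\delta A_c$ has more than $N(D-n)$ support vectors for all sufficiently small $\delta$.*

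**Proof.** Put $\epsilon=e^{-1/\delta}$. Every sequence $\delta\to0$ has a subsequence on which the support vectors correspond to fixed subsets $S_c\subset A_c$, $c=0,\dots,m$. We work along such a subsequence.

First we find the limit of the rescaled solution. For $c\ge1$, apply Lemma 2.1 to the evaluations on $S_c$. The normalized functionals converge to a basis of a space $Z_c$ of derivatives at $z_c$, which depends only on $S_c$. Their values on $f_\delta$ are bounded by a power of $1/\delta$.

On $S_0$ use the divided differences of orders $j=0,\dots,r$, where $r=|S_0|-1$. They converge to $\partial_1^jf(z_0)/j!$. Their values on $f_\delta$ are $v_j\epsilon^{-j}$, with constants $v_j$.

All the limit functionals together are independent. Hence $\|w\|$ is at most a constant times the largest of these values. On the other hand, $A_0$ has both labels and $\phi$ is Lipschitz, so $\|w\|$ is at least a constant times $1/\epsilon$. Thus $v_j\ne0$ for some $j\ge1$. Let $r'$ be the largest such $j$. By (2.1), $\epsilon^{r'}f_\delta$ converges, in $(w,b)$, to a nonzero multiple of the minimal interpolant $\hat f$ of the conditions

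$$Z_c\hat f=0\ \ (1\le c\le m),\qquad\partial_1^{r'}\hat f(z_0)=1,\qquad\partial_1^j\hat f(z_0)=0\ \ (j\le r,\ j\ne r'). \tag{3.2}$$

The function $\hat f$ is analytic and nonconstant. Let $k$ be the lowest order of a nonzero derivative at $z_c$, allowing $k=0$. The Taylor polynomial of degree $k$ of $\xi\mapsto\epsilon^{r'}f_\delta(z_c+\delta\xi)$ has norm $t_\delta\ge\text{const}\cdot\delta^k$, and the remainder is $O(\delta^{k+1})$ on bounded sets. Along a further subsequence,

$$\epsilon^{r'}f_\delta(z_c+\delta\xi)/t_\delta\to T(\xi),\qquad0\ne T\in\Pi_k.$$

Since $t_\delta\epsilon^{-r'}\to\infty$ and $T\ne0$ almost everywhere, (i) follows. Moreover, $yT\ge0$ on $A_c$, so rigidity gives $k>D$. That is,

$$J_D(z_c)\hat f=0. \tag{3.3}$$

There are finitely many choices of $(S_0,\dots,S_m,r')$. To prove (ii), it is therefore enough to fix a choice with $|S_c|\le N(D-n)$ and show that (3.3) holds only for a null set of $z_0$.

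By (2.1), the function $\hat f$ defined by (3.2) depends analytically on $z_0\in R^d\setminus\{z_1,\dots,z_m\}$. This set is connected because $d\ge2$. So if (3.3) holds on a set of positive measure, it holds for all $z_0$. Assume this, take $z_0=z_c+\tau e_1$, and let $\tau\to0$.

By general position, $Z_c\subset J_{D-n}(z_c)$. Since $r\le n-1$, the conditions in (3.2) at $z_c$ and $z_0$ belong to

$$V_\tau=J_{D-n}(z_c)+J_{n-1}(z_c+\tau e_1).$$

No nonzero member of $J_{D-n}(0)+J_{n-1}(e_1)$ vanishes on $\Pi_D$, as one sees by testing with $\xi_1^{D-n+1}\Pi_{n-1}$ and $(1-\xi_1)^n\Pi_{D-n}$. By Lemma 2.1, $V_\tau$ has a basis converging to independent members of $J_D(z_c)$.

Rescale $\hat f$ so that $\|w\|=1$. Its bias is bounded because $\hat f(z_c)=0$. By (2.1), there is $L\in V_\tau+\sum_{c'\ne c}Z_{c'}$ with $L\phi=w$ and $L\hat f=\|w\|^2=1$. The coefficients of $L$ in the above bases are bounded, since the limiting functionals are independent. Now each $Z_{c'}$ annihilates $\hat f$. The component of $L$ in $V_\tau$ is within $o(1)$ of $J_D(z_c)$, which also annihilates $\hat f$. Hence $L\hat f\to0$, a contradiction. $\square$

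We can now prove the first main result. The probability measures on a compact metric space form a complete metric space under weak convergence. A subset is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem such a subset is dense.

**Theorem 3.4** *Let $d\ge2$, let $\Omega\subset R^d$ be a compact box with nonempty interior, and let $0<\eta\le1/2$. Let $f_l$ solve $(P_0)$, with or without $b$, for any prescribed sequence of widths $\sigma_l>0$. There is a residual set of non-atomic distributions $\mu$ on $\Omega$ for which, under the noise model,*

$$E\,R(f_l)>\Theta_d(\eta)\quad\text{for infinitely many }l.$$

**Proof.** Let $F_l(\mu)$ be the probability that the training points are distinct, both labels occur, and $yf_l(x)<0$. This event is open in the $l+1$ labeled points, so $F_l$ is lower semicontinuous. Therefore

$$U_j=\{\mu\mid F_l(\mu)>\Theta_d(\eta)\text{ for some }l\ge j\}$$

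is open. The non-atomic measures are residual, since the sets $\{\mu\mid\Pr(x_1=x_2)<1/j\}$ are open and dense. It remains to show that $U_j$ is dense. It suffices to approximate the uniform distribution on distinct interior points $z_1,\dots,z_m$.

Take $\theta$ from Lemma 3.2 and $\theta'\in(\Theta_d(\eta),\theta)$. Fix an integer $n$. For large $D$, put $l=\lfloor mN(D)/\theta'\rfloor$, $\sigma=\sigma_l$, and $\beta=n/(2l)$. Define $\mu_\delta$ as follows. With probability $\beta$, take $z_0+e^{-1/\delta}te_1$ with $t$ uniform on $[0,1]$. Otherwise take $z_c+\delta\xi$, with $c$ uniform on $\{1,\dots,m\}$ and $\xi\sim\nu_D$.

Draw $l+1$ labeled points. Their variables $c,t,\xi,y$ do not depend on $\delta$ or $z_0$. Let $\mathcal E$ be the event that both the first $l$ points and all $l+1$ points satisfy the assumptions of Lemma 3.3. The size of $A_0$ is asymptotically Poisson with mean $n/2$. Together with Lemma 3.2, this gives

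$$\liminf_{D\to\infty}\Pr(\mathcal E)\ge1-\epsilon_n,\qquad\text{where }\epsilon_n\to0\text{ as }n\to\infty.$$

By Fubini's theorem, we can fix an interior $z_0$ for which the conclusion of Lemma 3.3(ii) holds almost surely on $\mathcal E$. Let $\delta\to0$. By exchangeability, the last point is a support vector in one of the $m$ clusters with probability at least

$$\Pr(\mathcal E)\,\frac{mN(D-n)}{l+1}-o(1).$$

On $\mathcal E$, such a point satisfies $yf_l(x)<1$ by (2.2). Since $\nu_D$ has a density, Lemma 3.3(i) shows that $|f_l(x)|>1$ except with probability $o(1)$. Therefore,

$$\liminf_{\delta\to0}F_l(\mu_\delta)\ge\Pr(\mathcal E)\,\frac{mN(D-n)}{l+1}-(1-\Pr(\mathcal E)).$$

As $D\to\infty$, the fraction tends to $\theta'$. Choose $n$ large, then $D$ large, and then $\delta$ small. We obtain $\mu_\delta\in U_j$, as close as we wish to the uniform distribution on $z_1,\dots,z_m$. $\square$

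For fixed $d$, $\Theta_d(\eta)/\eta\to2^d$ as $\eta\to0$. If $d\to\infty$ and $2^d\eta\to\infty$, then $\Theta_d(\eta)\to1/2$. By the exact penalty property, for each such $\mu$ the same lower bound holds for the soft-margin SVM when $C$ grows quickly enough with $l$. If the inputs themselves are infinite dimensional, any positive noise rate suffices to reach $1/2$.

**Corollary 3.5** *Let $\Omega=\{x\in\ell^2\mid0\le x_j\le1/j\}$. Fix $0<\eta\le1/2$ and a sequence of widths. Under the noise model, a residual set of distributions on $\Omega$ satisfies $\limsup_lE\,R(f_l)\ge1/2$.*

**Proof.** Define $U_j$ with $1/2-1/j$ in place of $\Theta_d(\eta)$. It is open as before. Every distribution is approximated by its projections on the first $d$ coordinates. Since $\Theta_d(\eta)\to1/2$, the preceding proof shows that $U_j$ is dense. $\square$

## 4 The Infinite-Width Formulation

In this section $d\ge1$ and $b=0$. A labeled set is *consistent* if equal points have equal labels. For a polynomial $p$, let $p^{[j]}$ be its homogeneous part of degree $j$. We use the inner product $\langle p,q\rangle=\sum_aa!\,p_aq_a$ on coefficients, and consider

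$$(P_{\rm lex})\qquad\operatorname{lexmin}\ \big(\dots,\|p^{[2]}\|,\|p^{[1]}\|,\|p^{[0]}\|\big)\quad\text{s.t.}\quad y_ip(x_i)\ge1,\quad i=1,\dots,l.$$

Higher degrees have priority. Thus $(P_{\rm lex})$ first minimizes the degree, then the norm of the leading form, and so on. For equality constraints, the limit below is the least interpolant of de Boor and Ron; see Schaback (2005).

**Theorem 4.1** *For every nonempty consistent set, $(P_{\rm lex})$ has a unique solution $p$. As $\sigma\to\infty$, the Gaussian SVM with $b=0$ converges to $p$, uniformly on bounded sets.*

**Proof.** Merge repeated points and put $\gamma=\sigma^{-2}$. The decision function is $e^{-\gamma\|x\|^2/2}F(x)$, where

$$F(x)=\sum_{i\in S}\tilde\alpha_iy_ie^{\gamma x^Tx_i},\qquad\tilde\alpha_i>0,\qquad F(x_i)=y_ie^{\gamma\|x_i\|^2/2}\ \ (i\in S).$$

From any sequence $\gamma\to0$, take a subsequence on which the support vector set $S$ is fixed. Apply Lemma 2.1 to the evaluations on $S$. Then $F$ is a combination of the functions $\gamma^{-m_k}L_k[\xi\mapsto e^{\gamma x^T\xi}]$, which converge to $G_k(x)$.

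We have $L_jG_k=0$ if $m_k<m_j$, and $L_jG_k=\langle G_j,G_k\rangle$ if $m_k=m_j$. Hence the limiting interpolation matrix is block triangular and nonsingular. So $F$ converges, locally uniformly and coefficientwise, to a polynomial $p$ in the span of the $G_k$. This $p$ is feasible, and $y_ip(x_i)=1$ on $S$.

Let $p+h$ be another feasible polynomial, with $\deg h=j$. Then $y_ih(x_i)\ge0$ on $S$, so

$$0\le\gamma^j\sum_{i\in S}\tilde\alpha_iy_ih(x_i)=\sum_{k\le j}\gamma^{j-k}\langle F^{[k]},h^{[k]}\rangle\to\langle p^{[j]},h^{[j]}\rangle.$$

Thus $\|(p+h)^{[j]}\|>\|p^{[j]}\|$, while the higher parts agree. Therefore $p$ is the unique solution, and the limit does not depend on the subsequence. $\square$

The proof also shows that

$$\deg p\le m\quad\text{if }\Pi_m\text{ interpolates arbitrary values on }S. \tag{4.1}$$

The next theorem is deterministic. It uses squares of polynomials that vanish on given points, as in the classical lower bound for cubature formulas (Stroud 1971). A bound on the degree alone would not suffice: $k$ wrong labels on a line can force degree $2k$, and $N(2k)$ has order $k^d$. We instead count the constraints degree by degree.

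**Theorem 4.2** *Suppose that a set is consistent, and that some $g\in\Pi_r$ satisfies $y_ig(x_i)>0$ for all but $k$ indices. Then there is a set $T$ of indices with*

$$|T|\le\Big(2k^{1/d}+\frac{r+d+3}{(d!)^{1/d}}\Big)^d$$

*such that deleting points outside $T$ does not change the solution of $(P_{\rm lex})$.*

**Proof.** Let $p$ be the solution. For each $j$, $h=0$ minimizes $\|(p+h)^{[j]}\|^2$ among $h\in\Pi_j$ with $p+h$ feasible. By the KKT condition for linear constraints, there is $\alpha^j\ge0$, supported on active constraints, with

$$\langle p^{[j]},h^{[j]}\rangle=\sum_i\alpha_i^jy_ih(x_i)\qquad\text{for all }h\in\Pi_j. \tag{4.2}$$

Take $\alpha^j=0$ for $j>\deg p$. Let $T_j$ be the union of the supports of $\alpha^{j'}$, $j'\ge j$. As at the end of the preceding proof, (4.2) implies optimality of $p$ on every subset of the data containing $T\equiv T_0$. Note that $\bar\alpha^j\equiv\sum_{j'\ge j}\alpha^{j'}$ is positive exactly on $T_j$, and

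$$\sum_i\bar\alpha_i^jy_ih(x_i)=0\qquad\text{for all }h\in\Pi_{j-1}. \tag{4.3}$$

First we choose sparse multipliers, working downward in $j$. Consider evaluations on $\Pi_j$ modulo the span of those at $T_{j+1}$. By Carathéodory's theorem for cones, we can make the support of $\alpha^j$ outside $T_{j+1}$ independent in this quotient. This may require coefficients of either sign on $T_{j+1}$. By (4.3), adding a large multiple of $\bar\alpha^{j+1}$ restores nonnegativity.

Let $H(Y,j)$ be the dimension of the restriction of $\Pi_j$ to the points of $Y$. Our choice gives $|T_j\setminus T_{j+1}|=H(T_j,j)-H(T_{j+1},j)$. Summing and regrouping,

$$|T|=\sum_{j\ge0}\Delta(T_j,j),\qquad\Delta(Y,j)\equiv H(Y,j)-H(Y,j-1). \tag{4.4}$$

Order monomials by degree and then lexicographically. Call a monomial *standard* for $Y$ if it is not the leading monomial of a polynomial vanishing on $Y$. Then $\Delta(Y,j)$ counts the standard monomials of degree $j$, out of $M(j)\equiv\binom{j+d-1}{d-1}$. Multiples of nonstandard monomials are nonstandard.

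Next we compare $T_j$ with the set $B$ of the $k$ exceptional indices. For $j>r$, put $s=\lfloor(j-r-1)/2\rfloor$. If $q\in\Pi_s$ vanishes on $B$, then $gq^2\in\Pi_{j-1}$ and $y_ig(x_i)q(x_i)^2\ge0$ for all $i$. By (4.3), $q$ vanishes on $T_j$. Hence every divisor of degree $s$ of a standard monomial for $T_j$ is standard for $B$.

Start with a uniformly random monomial $x^a$ of degree $s$. Multiply it by the $t$-th variable with probability $(a_t+1)/(|a|+d)$, and repeat until the degree is $j$. This is Pólya's urn, and the monomial is uniform at every degree. Therefore,

$$\Delta(T_j,j)/M(j)\le\Delta(B,s)/M(s).$$

Put $\rho=\lceil(r+1)/2\rceil$. Each $s$ arises from two values $j\le2s+r+2$. Comparing the factors of the binomial coefficients gives $M(j)\le2^{d-1}M(s+\rho)$ and $N(r)\le2^dN(\rho-1)$. The terms of (4.4) with $j\le r$ sum to at most $N(r)$. Thus

$$|T|\le2^d\Big(N(\rho-1)+\sum_{s\ge0}\Delta(B,s)\frac{M(s+\rho)}{M(s)}\Big).$$

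Let $m\ge0$ be the least integer with $N(m)\ge k$. The ratios $M(s+\rho)/M(s)$ are nonincreasing, $\Delta(B,s)\le M(s)$, and $\sum_s\Delta(B,s)\le k$. So the last sum is at most $\sum_{s\le m}M(s+\rho)$. By the inequality of arithmetic and geometric means,

$$|T|\le2^dN(m+\rho)\le(2m+2\rho+d+1)^d/d!.$$

Since $m\le(d!\,k)^{1/d}$ and $2\rho\le r+2$, the result follows. $\square$

Let $p_l$ solve $(P_{\rm lex})$ on a random sample of size $l$.

**Theorem 4.3** *Consider any distribution on $R^d\times\{1,-1\}$ in which no atom of $x$ carries both labels. Then (1.1) holds for all $l\ge1$, $r\ge0$, and $g\in\Pi_r$. Consequently,*

$$\limsup_{l\to\infty}E\,R(p_l)\le2^dR^*.$$

*In particular, $E\,R(p_l)\to0$ for every noise-free distribution.*

**Proof.** A sample of size $l+1$ is almost surely consistent. A point outside the set $T$ of Theorem 4.2 is classified correctly when left out. By exchangeability, $E\,R(p_l)$ is at most the expectation of the bound on $|T|$, divided by $l+1$. This bound is concave in $k$, and $Ek=(l+1)R(g)$. Jensen's inequality gives (1.1).

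For the limit, choose disjoint compact subsets of the two Bayes decision regions with total probability at least $1-\epsilon$. By the Weierstrass theorem, some polynomial $g$ has the Bayes sign on both. Then $R(g)\le R^*+\epsilon$. Let $l\to\infty$ and then $\epsilon\to0$. $\square$

Finally we show that the constant in (1.1) is optimal.

**Theorem 4.4** *Let $d\ge2$ and $0<\eta\le1/2$. Under the noise model, let $W_l$ be the supremum of $E\,R(p_l)$ over non-atomic $\mu$ on $R^d$. Then*

$$\Theta_d(\eta)\le\liminf_{l\to\infty}W_l\le\limsup_{l\to\infty}W_l\le2^d\eta.$$

*The ratio of the two bounds tends to one as $\eta\to0$.*

**Proof.** The upper bound is (1.1) with $g=1$.

For the lower bound, take $\theta'$, $n$, and $\beta=n/(2l)$ as in the proof of Theorem 3.4. Let $D$ be the largest integer with $N(D)\le\theta'l$. Let $\mu$ be the mixture of $\nu_D$, with weight $1-\beta$, and the uniform distribution on a ball of radius $\epsilon$ about the origin. With probability at least $1-\epsilon_n-o(1)$, uniformly in $\epsilon$, the first $l$ points are $D$-rigid and those drawn from the ball have both labels. Call this event $\mathcal E$.

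On $\mathcal E$, the solution of $(P_{\rm lex})$ on $l+1$ points has degree greater than $D$. By general position and (4.1), the Gaussian SVM on these points has more than $N(D)$ support vectors for all large $\sigma$. Exchangeability, (2.2), and Theorem 4.1 now give

$$\Pr(yp_l(x)\le1)\ge\Pr(\mathcal E)\,N(D)/(l+1).$$

On $\mathcal E$, the polynomial $p_l\in\Pi_l$ takes values at least $1$ and at most $-1$ in the ball. So $\|p_l\|\to\infty$ uniformly as $\epsilon\to0$. Since $\nu_D$ has a density and the unit sphere of $\Pi_l$ is compact, $\nu_D(|p_l|\le1)\to0$ uniformly. Therefore,

$$W_l\ge\Pr(\mathcal E)\frac{N(D)}{l+1}-(1-\Pr(\mathcal E))-\beta.$$

Letting $l\to\infty$ and then $n\to\infty$ gives $\liminf_lW_l\ge\theta'$. $\square$

## 5 Conclusions

The problem that large penalties recover can be exponentially more sensitive to label noise than the nearest neighbor rule. For any prescribed widths, a noise rate of order $2^{-d}$ can give the hard-margin Gaussian SVM a constant error at infinitely many sample sizes. For the infinite-width formulation, $2^{-d}$ is exactly the critical scale in the worst case, and the upper bound needs no regularity of the input distribution.

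Two limitations should be noted. First, generic distributions are singular, and Theorem 3.4 does not provide a single density with this behavior. The open sets $U_j$ do contain smooth densities, but these depend on $j$. Second, the upper bound is proved only for $b=0$ in the limit $\sigma\to\infty$. We do not know whether $2^dR^*$ bounds the asymptotic error for every non-atomic distribution at a fixed finite width. Theorem 3.4 shows that no smaller constant can.
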